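# Removing Profit Estimation Bias to All Orders in Data-Driven Optimization with Integer Profits

Claude

*Autonomous unpublished manuscript*

In this paper we show that the bias in estimating the expected profit of a Sample Average Approximation (SAA) decision can be removed to all orders, with no structure on the decision set. We consider $K$ decisions and $n$ i.i.d. observations. The random part of the profit takes values in $\{0,\dots,Q\}$, and ties are broken in a fixed order. For every sufficiently large integer $k$ with $\max\{Q,\ln K,\ln n\}\le k\le n^{1/126}$, we construct a bounded estimate, from the same observations, whose bias is at most $e^{-k}$ under every distribution. Its mean absolute error is at most $k^{14}/\sqrt n$. Within this range of parameters, the result covers contextual Newsvendor Models with discrete demand and integer prices, and stochastic integer programs with exponentially many solutions. For countable classes of 0–1 profit functions we obtain a dichotomy. Finite VC dimension permits bias $\exp(-\Omega(n^{1/126}))$, whereas infinite VC dimension forces worst-case bias of at least $0.4$ under some tie-breaking order. The proof rests on a new anti-concentration inequality, which shows that the near-optimal decisions are close to a low-dimensional space with overwhelming probability. The results concern what is statistically possible: the exponents are large, and the estimate is not computationally efficient.

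*Key words:* Newsvendor, sample average approximation, estimation error, discrete optimization, anti-concentration

## 1. Introduction

In this paper we ask how accurately, on average, a manager can forecast the profit of a decision from the data that produced it. Siegel and Wagner (2023) studied this question for the Newsvendor Model with a smooth demand density. They found the leading term of the bias of the in-sample profit and corrected it, leaving an error of $o(1/n)$. They left three cases open: discrete demand, orders that depend on contextual information, and general stochastic discrete optimization.

The true expected profit involves $n+1$ observations, since $n$ are used to make the decision and one more is needed to evaluate it. Any estimate must make up for the missing observation. In a smooth problem, a Taylor expansion does this. In a discrete problem, one observation can change the decision completely, and the expected profit can oscillate with $n$. Furthermore, there may be too many competing decisions to analyze one at a time.

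We show that these obstacles can be overcome when profits are integers of moderate size. The bias can then be made smaller than any power of $1/n$, uniformly over distributions, and the decision set matters only through the logarithm of its size.

### 1.1. Contributions

- **Bias correction for arbitrary finite decision sets.** For integer profits in $\{0,\dots,Q\}$ and a fixed tie-breaking order, bias $\varepsilon$ is attainable from a number of observations polynomial in $Q$, $\ln K$ and $\ln(1/\varepsilon)$ (Theorem 1). We assume no convexity, uniqueness or margin condition. The estimate is bounded by $4Q$, so its small bias is not bought with a huge variance.
- **A structural result on near-optimal decisions.** Among exponentially many bounded random sums, those near the maximum lie close to a low-dimensional space, except with probability exponentially small in that dimension (Lemma 3).
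- **Limits on correction.** Polynomial dependence on $\ln K$ and $\ln(1/\varepsilon)$ is necessary, as is some restriction on tie-breaking. Cross validation cannot achieve our rate, even with arbitrary reweighting of the training data (Theorem 2).
- **A characterization.** For countable classes of 0–1 profit functions, the bias can be removed to all orders, uniformly over distributions and tie-breaking orders, exactly when the VC dimension is finite (Theorem 3).

### 1.2. Literature Review

Kleywegt et al. (2002) analyzed SAA over finite decision sets and noted the bias of its optimal value. Siegel and Wagner (2021, 2023) corrected the Newsvendor profit estimate for parametric and for smooth demand. The most general correction we know of is due to Iyengar et al. (2023), who remove the term of order $1/n$ through an influence function expansion. Gupta et al. (2021) debias policies for large problems with linear objectives and little data per parameter. Cross validation is unbiased for a smaller training set (see Fuchs et al. 2013), and Nachum et al. (2026) give lower bounds on its mean squared error.

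Polynomial approximation yields exponentially small bias in binomial and discrete-outcome panel models (Chen and Lei 2026, Beyhum et al. 2026). There, each unit's distribution is described by a few parameters. In our problem it is an arbitrary distribution on $K$-dimensional profit vectors. We know of no earlier superpolynomial bias bound for general decision sets of size $\exp(n^{\Omega(1)})$, or for general VC classes.

Several of our tools are borrowed. Extrapolating a bias to zero is the idea behind the generalized jackknife (Schucany et al. 1971). O'Donnell et al. (2019) proved a Littlewood–Offord theorem for polytopes, and treated the sparse parts of linear forms as Boolean formulas. Caponnetto and Rakhlin (2006) showed that near-optimal decisions in a Donsker class have vanishing diameter. Those results control the probability of one near-tie, which can be of order $n^{-1/2}$. We need to control many simultaneous near-ties. We do so by integrating by parts with replicas, as in spin glass theory (Talagrand 2011). We also use the switching lemma of Håstad (1986), the symmetrization of Minsky and Papert (1969), and an interpolation argument in the style of Chen et al. (2024). Our lower bounds use secret sharing (Shamir 1979). Feldman et al. (2026) give related impossibility results for consistent estimation.

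**Paper Outline:** Section 2 sets up the model. Section 3 constructs and analyzes the estimate. Section 4 gives lower bounds, Section 5 treats infinite decision sets, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

Let $\mathcal A$ be an ordered set of at most $K$ decisions. When the outcome is $z$, decision $a$ earns
$$\pi(a,z)=\ell(a,z)-c(a),\qquad \ell(a,z)\in\{0,1,\dots,Q\},\quad c(a)\in[0,Q].$$
The measurable function $\ell$ and the real costs $c(a)$ are known. The outcome $Z$ has an arbitrary unknown distribution $P$, and $g(a)\triangleq E\pi(a,Z)$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1. The Data-Driven Problem

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z$. The SAA decision $Y_{saa}$ is the first maximizer of $\sum_t\pi(a,Z_t)$ in the order of $\mathcal A$. As in Siegel and Wagner (2023), the target is
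$$\pi_{true}\triangleq E\,g(Y_{saa}).$$
The naive estimate is $\hat\pi_{naive}\triangleq n^{-1}\sum_t\pi(Y_{saa},Z_t)$. The bias of an estimate $\hat\pi$ is $E\hat\pi-\pi_{true}$.

### 2.2. Examples

*Discrete demand.* Let demand $X$ and the order $y$ lie in $\{0,\dots,D\}$, with price $p$ and unit cost $c<p$. The scaled profit $\min\{X,y\}-(c/p)y$ fits the model with $Q=D$.

*Contextual orders.* Let $p$ and $c$ be integers, and let each policy map features to an order in $\{0,\dots,D\}$. Adding and subtracting $cD$ gives $Q=pD$. Any class of policies that can be stored in $b$ bits has $\ln K\le b$.

*Stochastic integer programs.* With $b$ binary first-stage variables, $\ln K\le b$. The feasible set is arbitrary, and so is the recourse problem, provided that its value lies in $\{0,\dots,Q\}$.

## 3. The Estimation Bias Can Be Removed to All Orders

### 3.1. The Form of the Adjusted Estimate

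Fix an integer $k$ and set
$$r=k^2,\qquad J=4r^2,\qquad m=12J,\qquad M=Jm=192k^8,\qquad N=k^{10}.$$
We call $Z_1,\dots,Z_N$ the *pool*, and the other $n_0=n-N$ observations the *base*. The estimate is built in four steps.

**Step 1: Form a shortlist.** Let $S(a)=\sum_{t>N}\pi(a,Z_t)$ and
$$\mathcal S=\{a: S(a)\ge \max_b S(b)-2QN\}.$$
Every maximizer for the full sample belongs to $\mathcal S$.

**Step 2: Fit a factor model.** For reference decisions $a_0,\dots,a_k\in\mathcal A$, write $u(z)=(\ell(a_0,z),\dots,\ell(a_k,z))$. For $a\in\mathcal S$, define the residual
$$e_a(z)=\ell(a,z)-\mu_a-\lambda_a\cdot u(z),\qquad \lambda_a\in[-1,1]^{k+1},\quad |\mu_a|\le (k+2)Q.$$
Using only the base, choose the reference decisions and coefficients to minimize $\max_{a\in\mathcal S}\sum_{t>N}e_a(Z_t)^2$. Let $\bar e_a(z)=e_a(z)$ if $|e_a(z)|>1/(3N)$, and $\bar e_a(z)=0$ otherwise.

**Step 3: Separate the two roles of the pool.** For $v\in\mathbb Z^{k+1}$ and a list $A$ of observations, let $Y(v,A)$ be the first maximizer over $\mathcal S$ of
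$$S(a)-Nc(a)+\operatorname{round}\Big(N\mu_a+\lambda_a\cdot v+\sum_{z\in A}\bar e_a(z)\Big),\tag{1}$$
where rounding is to the nearest integer, with halves rounded up. For $0\le i,j\le J$, define
$$v_j=2\sum_{j<t\le 2j}u(Z_t)+\sum_{2j<t\le N}u(Z_t),\qquad A_i=(Z_t)_{im<t\le N},\qquad Y_{ij}=Y(v_j,A_i).$$
When $i=j=0$, the discarded residuals total at most $1/3$, so rounding recovers the integer $\sum_{t\le N}\ell(a,Z_t)$. Hence $Y_{00}=Y_{saa}$. When $i,j\ge1$, the decision $Y_{ij}$ does not involve $Z_1$.

**Step 4: Extrapolate.** With the weights $\gamma_1,\dots,\gamma_J$ of Lemma 1 below, let
$$T=\sum_{i,j=1}^J\gamma_i\gamma_j\,\pi(Y_{ij},Z_1).$$
The estimate $\hat\pi_{adjusted}$ is the average of $T$ over all orderings of the sample.

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. In the model of Section 2, suppose that*
$$\max\{k_0,Q,\ln K,\ln n\}\le k\le n^{1/126}.\tag{2}$$
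*Then $|\hat\pi_{adjusted}|\le4Q$ and, for every distribution $P$,*
$$|E\hat\pi_{adjusted}-\pi_{true}|\le e^{-k},\qquad E|\hat\pi_{adjusted}-\pi_{true}|\le \frac{k^{14}}{\sqrt n}.$$

For example, if $Q$ and $\ln K$ are polylogarithmic in $n$, then a polylogarithmic $k$ gives bias $n^{-\omega(1)}$ and error $n^{-1/2}$ up to logarithmic factors.

### 3.2. The Derivation of the Bounds

#### 3.2.1. Auxiliary Results.

The first lemma supplies extrapolation weights of bounded total size.

**Lemma 1.** *There are $\gamma_1,\dots,\gamma_J$ with $\sum_j|\gamma_j|\le2$ such that $\sum_j\gamma_jf(j)=f(0)$ for every polynomial $f$ of degree at most $r$.*

The next two lemmas concern random signs. In them, $n$ and $k$ are any positive integers satisfying
$$5k\le n^{1/6},\qquad \ln(Kn)\le 2k.$$
Fix vectors $x_a\in[-\frac12,\frac12]^n$ and offsets $o_a\in\mathbb R$ for $a\in\mathcal A$. Let $\sigma$ be uniform on $\{-1,1\}^n$. Geometric terms for these vectors refer to the inner product $(x,y)=x\cdot y/n$ and its norm $\|\cdot\|$.

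Put $\beta=n^{-1/6}$, and consider the distribution on $\mathcal A$ given by
$$G_\sigma(a)\propto\exp\{\beta(x_a\cdot\sigma+o_a)\}.$$
Brackets $\langle\cdot\rangle$ denote the average over independent draws $a_0,a_1,\dots$ from $G_\sigma$. Let $D_j\in[0,1]$ be the Gram determinant of $x_{a_1}-x_{a_0},\dots,x_{a_j}-x_{a_0}$, with $D_0=1$.

**Lemma 2.** *For any offsets, $E\langle D_k\rangle\le(k+1)\theta^k$, where $\theta=3k^3n^{-1/3}$.*

Lemma 2 describes typical draws from $G_\sigma$, but a near-maximizer can have weight of order $1/K$. The next lemma covers all near-maximizers at once.

**Lemma 3.** *Let $0<w\le1$, and let $\mathcal N(\sigma)$ be the set of decisions for which $x_a\cdot\sigma+o_a$ is within $n^{1/6}$ of its maximum. Except with probability at most*
$$\left(\frac{Ck^8}{w^2n^{1/3}}\right)^k,$$
*there are $a_0,\dots,a_k$ such that every $a\in\mathcal N(\sigma)$ satisfies $\|x_a-\sum_i\lambda_{a,i}x_{a_i}\|\le w$ for some $\lambda_a\in[-1,1]^{k+1}$.*

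We also quote the switching lemma in its standard decision tree form.

**Lemma 4** (Håstad 1986; see O'Donnell 2014, Chapter 4). *Let $\Psi$ be a conjunction of Boolean functions, each depending on at most $b$ variables. Independently leave each variable free with probability $q$, and otherwise fix it to a uniform bit. The restricted function has decision tree depth at least $r$ with probability at most $(5qb)^r$.*

A function of decision tree depth less than $r$ is a real polynomial of degree less than $r$.

#### 3.2.2. Main Propositions.

We now assume (2) and write $g_{ij}=Eg(Y_{ij})$. The first proposition shows that the truncated residuals are rarely nonzero.

**Proposition 1.** *With probability at least $1-e^{-2k}$, the base is such that $P(\bar e_a(Z)\ne0)\le1/(2N)$ for every $a\in\mathcal S$.*

The next two propositions justify the two extrapolations, and the last one bounds the error.

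**Proposition 2.** $\big|g_{00}-\sum_{i=1}^J\gamma_ig_{i0}\big|\le6Qe^{-2k}$.

**Proposition 3.** *For $1\le i\le J$,* $\big|g_{i0}-\sum_{j=1}^J\gamma_jg_{ij}\big|\le Qe^{-2k}$.

**Proposition 4.** $E|\hat\pi_{adjusted}-\pi_{true}|\le k^{14}/\sqrt n$.

These results prove Theorem 1. Indeed, $g_{00}=\pi_{true}$ and $E\hat\pi_{adjusted}=\sum_{i,j\ge1}\gamma_i\gamma_jg_{ij}$, so the absolute bias is at most $8Qe^{-2k}\le e^{-k}$. Lemma 1 gives $|T|\le4Q$.

### 3.3. Interpretation of the Adjustment

An observation affects the SAA decision through two channels. The first is a small number of integer totals shared by all serious competitors. These totals are sensitive to the exact sample size, so we replace a withheld observation by a copy of another one. The second channel consists of rare exceptions that favor particular decisions. Copying an exception would create a false pattern, so we delete it instead. Lemma 3 makes this separation possible, and it holds because SAA maximizes a sum.

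Small bias matters most when forecasts are added, since noise averages out and bias does not.

**Corollary 1.** *Consider $H$ independent problems that satisfy (2) with the same $k$ and $Q$. Their decision sets and distributions may differ. The average of their adjusted estimates predicts the average realized next-period profit with root mean squared error at most $5Q/\sqrt H+e^{-k}$.*

Thus accuracy of order $Q/\sqrt H$ requires only polynomially many observations per problem, in $Q$, $\ln K$ and $\ln H$.

## 4. Limits on Bias Correction

The *minimax bias* of a problem is $\inf_{\hat\pi}\sup_P|E\hat\pi-\pi_{true}|$, where the estimate may be tailored to the problem.

A *cross-validation scheme* solves SAA under nonzero, nonnegative reweightings of the sample, each omitting at least one observation. It returns a function of the held-out profits. Its weights and its function do not depend on the problem.

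**Theorem 2.** *Let $n\ge2$.*

*(a) Some problem with $K=2$ and $Q=1$ has minimax bias at least $4^{-n}$.*

*(b) Some problem with $\ln K\le n\ln(20n^2)$ and $Q=1$ has minimax bias at least $0.4$.*

*(c) Let $n$ be even. If ties may be broken using the data, some problem with $K=2$ and $Q=1$ has minimax bias at least $1/(7n)$. The same bound holds for a finite problem with real profits in $[-1,2]$, whose SAA solution is always unique and whose profit functions span a space of dimension at most three.*

*(d) Let $n=2^L$. Every cross-validation scheme has worst-case absolute bias at least $\frac18(n+1)^{-L-1}$ on some problem with $K\le2n^2$ and $Q=2$.*

For 0–1 profits, parts (a) and (b) and Theorem 1 together determine the required sample size up to a polynomial: it is $(\ln K+\ln(1/\varepsilon))^{\Theta(1)}$. On the problems of part (d), Theorem 1 gives bias $\exp(-\Omega(n^{1/126}))$, which is eventually far below what cross validation can attain.

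## 5. An Extension for Infinite Decision Sets

Now let $\mathcal A$ be countable, ordered by an enumeration, and let $c\equiv0$. Let $\Pi(\nu)$ be the largest number of distinct vectors $(\ell(a,z_1),\dots,\ell(a,z_\nu))$, over all choices of $\nu$ outcomes.

**Theorem 3.** *If (2) holds with $K=\Pi(8n^4)$, then an estimate bounded by $4Q$ has absolute bias at most $2e^{-k}$ for every $P$. For $Q=1$, the following dichotomy holds.*

- *If the profit functions have finite VC dimension $d$, then for all $n\ge n_1(d)$ and every enumeration, the minimax bias is at most $2\exp(-\lfloor n^{1/126}\rfloor)$.*
- *If their VC dimension is infinite, then for every $n\ge2$, some enumeration has minimax bias at least $0.4$.*

By Theorem 2(c), no superpolynomial bound in terms of dimension alone holds for real-valued profits.

## 6. Conclusion

For integer profits of moderate size and a fixed tie-breaking order, one sample can both produce the SAA decision and estimate its expected profit with superpolynomially small bias. This holds for every distribution and for up to $\exp(n^{\Omega(1)})$ decisions.

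Three questions remain. First, the exponent 126 is far too large for practical use, and we have not tried to optimize it. Second, the construction enumerates the shortlist, and an efficient version would need to rely on an optimization oracle. Third, we do not know whether Theorem 1 holds for $K$ decisions with arbitrary bounded real profits. Theorem 2(c) does not exclude this, because its real-valued example has too many decisions to satisfy (2).

## Appendix. Proofs

We use Markov's polynomial inequality twice: a polynomial $f$ of degree at most $d$ on an interval of length $b$ satisfies $\|f'\|_\infty\le(2d^2/b)\|f\|_\infty$. In the proofs of the propositions, $k$ is sufficiently large.

**Proof of Lemma 1.** On $[0,J]$, Markov's inequality gives $\|f'\|_\infty\le\frac12\|f\|_\infty$. Every point of this interval is within distance one of $\{1,\dots,J\}$. Hence $|f(0)|\le\|f\|_\infty\le2\max_{1\le j\le J}|f(j)|$. The functional $(f(1),\dots,f(J))\mapsto f(0)$ therefore has norm at most 2 on a subspace of $\ell_\infty^J$. A norm-preserving extension gives the weights. □

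**Proof of Lemma 2.** *A simplex identity.* For points $x_0,\dots,x_j$, let $\psi_l$ be the point of least norm in the affine hull of all the points except $x_l$. Let $D^{(l)}$ be the determinant $D_{j-1}$ of those $j$ points. We claim that
$$\sum_{l=0}^jD^{(l)}\,(\psi_l,\psi_l-x_l)=D_j.\tag{3}$$
Both sides are continuous in the points, because $\psi_l$ is locally bounded and is continuous wherever $D^{(l)}>0$. We may therefore assume affine independence.

Let $z=\sum_l\alpha_lx_l$, with $\sum_l\alpha_l=1$, be the point of least norm in the full affine hull. Let $h_l$ be the altitude vector from the opposite facet to $x_l$. Then $\psi_l=z-\alpha_lh_l$ and $(z,h_l)=0$. Since $\psi_l$ is orthogonal to directions within its facet,
$$(\psi_l,\psi_l-x_l)=-(\psi_l,h_l)=\alpha_l\|h_l\|^2.$$
As $D^{(l)}\|h_l\|^2=D_j$, summing proves (3).

*Integration by parts.* Let $I_j=E\langle D_j\rangle$. Fix $1\le j\le k$ and a tuple $a_0,\dots,a_{j-1}$. Let $\psi$ be the point of least norm in the affine hull of its vectors, so $\|\psi\|\le\frac12$. Regard $F(\sigma)=\prod_{l<j}G_\sigma(a_l)$ as a function on $\mathbb R^n$, and let $\bar x=\langle x_a\rangle$. Then
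$$\partial_i\ln F=\beta\sum_{l<j}(x_{a_l,i}-\bar x_i),$$
which has absolute value at most $\beta j$. The next two derivatives are $-j\beta^2$ times a variance and $-j\beta^3$ times a third central moment. Both moments have absolute value at most $\frac14$. Thus $|\partial_i^3F|\le2\beta^3j^3F$.

As $\sigma_i$ ranges over $[-1,1]$, $F$ changes by a factor of at most $e^{2\beta j}\le\frac32$. Applying the trapezoid rule to $\partial_iF$ on this interval gives
$$|E\sigma_iF-E\partial_iF|\le\beta^3j^3EF.$$
Multiply by $\psi_i$ and sum over $i$. Since $\sum_i|\psi_i|\le n/2$ and $(\psi,x_{a_l})=(\psi,\psi)$, we obtain
$$\beta jn\,E[F\,(\psi,\psi-\bar x)]\le E[F\,\psi\cdot\sigma]+\tfrac12n\beta^3j^3EF.$$
Now multiply by $D_{j-1}$ and sum over tuples. We may replace $\bar x$ by a further independent draw. Exchangeability of the draws and (3) then give
$$\frac{\beta jn}{j+1}I_j\le E\langle D_{j-1}\,\psi\cdot\sigma\rangle+\tfrac12n\beta^3j^3I_{j-1}.\tag{4}$$

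*The recursion.* For each fixed tuple, Hoeffding's inequality gives $\Pr(\psi\cdot\sigma\ge s\sqrt n)\le e^{-2s^2}$. Hence $E(\psi\cdot\sigma-k\sqrt n)^+\le\sqrt n\,e^{-2k^2}$. There are at most $K^k$ tuples, and $K^ke^{-2k^2}\le n^{-k}$. Therefore
$$E\langle D_{j-1}\,\psi\cdot\sigma\rangle\le k\sqrt n\,I_{j-1}+n^{1/2-k}.$$
Substituting into (4),
$$I_j\le(2k+j^3)n^{-1/3}I_{j-1}+2n^{-k}\le\theta I_{j-1}+\theta^j.$$
Since $I_0=1$, induction gives $I_j\le(j+1)\theta^j$. □

**Proof of Lemma 3.** Let $\mathcal E$ be the event that the vectors indexed by $\mathcal N(\sigma)$ contain a $k$-simplex with all altitudes at least $w$.

*The conclusion holds outside $\mathcal E$.* Choose a $k$-simplex of largest volume among these vectors. One of its altitudes is less than $w$. By maximality, every vector is within $w$ of the affine hull of the corresponding facet, and hence within $w$ of its own projection onto the hull of the simplex. That projection has barycentric coordinates in $[-1,1]$, since otherwise exchanging a vertex would increase the volume. If the vectors have affine dimension below $k$, a largest simplex of that dimension represents them exactly in the same way. It remains to bound $\Pr(\mathcal E)$.

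*Projection to $\mathbb R^k$.* Let $B$ be a $k\times n$ matrix of independent $N(0,1/n)$ entries, and let $y_a=Bx_a$. We use the ordinary Euclidean geometry in $\mathbb R^k$. For each fixed tuple,
$$\det(y_{a_1}-y_{a_0},\dots,y_{a_k}-y_{a_0})^2=D_k(\det W)^2,$$
where $W$ is a standard Gaussian $k\times k$ matrix. We have $(\det W)^2\le(\|W\|_F^2/k)^k$ and $\Pr(\|W\|_F^2>24k^2)\le2^{k^2/2}e^{-6k^2}$. There are at most $e^{4k^2}$ tuples. So, with probability at least $4/5$,
$$\det(y_{a_1}-y_{a_0},\dots,y_{a_k}-y_{a_0})^2\le(24k)^kD_k\quad\text{for all tuples}.\tag{5}$$

Each altitude of a fixed simplex is multiplied, under $B$, by the absolute value of a standard normal variable. All $k+1$ multipliers are at least $1/(8k)$ with probability at least $4/5$. By Fubini's theorem, we can fix a matrix $B$ that satisfies (5) and $\Pr(\mathcal E')\ge\frac35\Pr(\mathcal E)$. Here $\mathcal E'$ is the event that $\{y_a:a\in\mathcal N(\sigma)\}$ contains a $k$-simplex with all altitudes at least $h\triangleq w/(8k)$.

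*The volume of a gradient image.* For $s\in\mathbb R^k$, define the convex function
$$\Phi(s)=\beta^{-1}\ln\sum_a\exp\{\beta(x_a\cdot\sigma+o_a+s\cdot y_a)\}.$$
Its Hessian is $\beta$ times the covariance of $y_a$ under $G_\sigma$ with offsets $o_a+s\cdot y_a$. By the Cauchy–Binet formula, the determinant of this covariance is the bracket average of the left side of (5), divided by $(k+1)!$. Lemma 2 therefore gives, for every $s$,
$$E\det\nabla^2\Phi(s)\le(24k\beta\theta)^k/k!.\tag{6}$$

On $\mathcal E'$, take such a simplex, and let $\Delta$ be the set of its points whose barycentric coordinates are all at least $1/(2k+2)$. This is a half-size copy of the simplex, so its volume is at least $(h/2)^k/k!$. For $y\in\Delta$, the simplex contains the ball of radius $h/(4k)$ about $y$. With $V=\max_a(x_a\cdot\sigma+o_a)$, it follows that
$$\Phi(s)-s\cdot y\ge V-\beta^{-1}+\frac{h|s|}{4k},\qquad \Phi(0)\le V+\beta^{-1}\ln K.$$
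Hence $\Phi(s)-s\cdot y$ has a minimizer with $|s|\le R\triangleq12k^2/(\beta h)$, at which $\nabla\Phi(s)=y$. By the area formula,
$$\int_{|s|\le R}\det\nabla^2\Phi(s)\,ds\ge(h/2)^k/k!\quad\text{on }\mathcal E'.$$
The integrand is always nonnegative, and the ball has volume at most $(2R)^k$. Taking expectations and using (6),
$$\Pr(\mathcal E')\le(96kR\beta\theta/h)^k\le(Ck^8w^{-2}n^{-1/3})^k.\qquad\square$$

**Proof of Proposition 1.** Generate the base by drawing $n_0$ pairs $Z_t^+,Z_t^-$ of independent observations and selecting one from each pair with a uniform sign $\sigma_t$. Given the pairs, $S(a)/Q=x_a\cdot\sigma+o_a$ for suitable offsets, where
$$x_{a,t}=\frac{\ell(a,Z_t^+)-\ell(a,Z_t^-)}{2Q}.$$
Apply Lemma 3 with sample size $n_0\ge k^{126}/2$ and $w^2=k^{-33}$. Since $2N\le n_0^{1/6}$, we have $\mathcal S\subseteq\mathcal N(\sigma)$. The failure probability is at most $(C/k)^k$.

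Let $\eta=k/\sqrt{n_0}$. Consider all inner products $(x_a,x_b)$, together with all base averages of $\ell(a,\cdot)/Q$ and of $\ell(a,\cdot)\ell(b,\cdot)/Q^2$. By Hoeffding's inequality, they are all within $\eta$ of their expectations, except with probability $6K^2e^{-2k^2}$. The two failure probabilities total at most $e^{-2k}$.

Suppose neither failure occurs. Expanding squares gives two facts, uniformly over admissible reference decisions and coefficients:

- $\operatorname{Var}(\ell(a,Z)-\lambda_a\cdot u(Z))$ is within $CQ^2k^2\eta$ of $2Q^2\|x_a-\sum_i\lambda_{a,i}x_{a_i}\|^2$.
- The base average of $e_a^2$ is within $CQ^2k^2\eta$ of its population mean.

Take the coefficients from Lemma 3, and choose each $\mu_a$ to center $e_a(Z)$. This is an admissible fit. Comparing it with the minimizer in Step 2 shows that the fitted residuals satisfy
$$\int e_a^2\,dP\le2Q^2w^2+CQ^2k^2\eta\le3k^{-31}\qquad(a\in\mathcal S).$$
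Consequently $P(|e_a(Z)|>1/(3N))\le27N^2k^{-31}\le1/(2N)$. □

**Proof of Proposition 2.** Condition on a base that satisfies Proposition 1. For the analysis only, append $N-M$ fresh observations to the pool. This gives $N'=2N-M$ i.i.d. observations $Z_1',\dots,Z_{N'}'$, of which the first $N$ are the pool. Call them *sparse* if each $\bar e_a$ is nonzero on at most $k$ of them. Sparsity fails with probability at most $K\binom{N'}{k}(2N)^{-k}\le K/k!$.

Fix $a\in\mathcal S$ and $v\in\{0,\dots,QN\}^{k+1}$. For $x\in\{0,1\}^{N'}$, let $\Psi_{a,v}(x)$ indicate that
$$Y\big(v,(Z_t':x_t=1)\big)=a.$$
This is a conjunction of pairwise comparisons of the scores (1), with ties resolved by the fixed order. Under sparsity, each comparison depends on at most $2k$ coordinates of $x$.

Apply Lemma 4 with $q=M/N'\le192/k^2$. Under sparsity, a random restriction of $\Psi_{a,v}$ has degree at least $r$ with probability at most $(10qk)^r\le3^{-r}$. The numbers of free variables, ones and zeros are multinomial with mean $(M,N-M,N-M)$. An integer mean is a mode, so these exact counts have probability at least $(N'+1)^{-2}$.

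Let $\rho$ be the restriction that leaves the first $M$ variables free, sets the next $N-M$ to one, and sets the rest to zero. By exchangeability of the observations, all restrictions with these counts have the same joint probability of sparsity and of degree at least $r$. A union bound over $a$ and $v$ now shows that all the functions $\Psi_{a,v}|_\rho$ have degree below $r$, except with probability
$$K/k!+K(QN+1)^{k+1}(2N+1)^2\,3^{-k^2}\le e^{-2k}.$$

Let $\mathcal G$ be the event that all these degrees are below $r$. Including the randomness of the base, $\Pr(\mathcal G)\ge1-2e^{-2k}$. On $\mathcal G$, the function $\sum_ag(a)\Psi_{a,v_0}|_\rho$ is a multilinear polynomial of degree below $r$. Its average over the points of $\{0,1\}^M$ with $im$ zeros is a polynomial in $i$ of degree below $r$, because a monomial of degree $b$ averages to $\binom{M-im}{b}/\binom Mb$. This average is also the average of $g(Y_{i0})$ over permutations of $Z_1,\dots,Z_M$.

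Both $\mathcal G$ and $v_0$ are invariant under those permutations. Lemma 1 therefore gives
$$E\Big[\Big(g(Y_{00})-\sum_i\gamma_ig(Y_{i0})\Big)\mathbf 1_{\mathcal G}\Big]=0.$$
Off $\mathcal G$, the expression in parentheses has absolute value at most $3Q$. □

**Proof of Proposition 3.** Condition on all $Z_t$ with $t>m$. Since $i\ge1$, this fixes $A_i$. Thus $g(Y_{ij})=f(U_j)$ for a single function $f$ with $|f|\le Q$, where
$$U_j=2\sum_{j<t\le2j}u(Z_t)+\sum_{2j<t\le m}u(Z_t)\in\{0,\dots,Qm\}^{k+1}.$$
Expand $f$ in the characters of $(\mathbb Z/(Qm+1)\mathbb Z)^{k+1}$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $Q(Qm+1)^{(k+1)/2}$.

Fix a character $\chi$. Put $\zeta=\chi(u(Z))$, $\phi_1=E\zeta$ and $\phi_2=E\zeta^2$. Then
$$b_j\triangleq E\chi(U_j)=\phi_1^{m-2j}\phi_2^j,\qquad |\phi_2-\phi_1^2|=|E(\zeta-\phi_1)^2|\le x\triangleq1-|\phi_1|^2.$$
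For $j+r\le J$, the $r$-th forward difference satisfies
$$|\Delta^rb_j|=|\phi_1|^{m-2j-2r}|\phi_2|^j|\phi_2-\phi_1^2|^r\le e^{-mx/4}x^r\le\Big(\frac{4r}{em}\Big)^r.$$
Newton's formula states that
$$b_j=\sum_{l<r}\binom jl\Delta^lb_0+\sum_{t=0}^{j-r}\binom{j-1-t}{r-1}\Delta^rb_t.$$
The first sum is a polynomial in $j$ of degree below $r$, with value $b_0$ at zero. The coefficients of the second sum total $\binom jr\le(eJ/r)^r$, so its absolute value is at most $(4J/m)^r=3^{-r}$. Lemma 1 gives $|b_0-\sum_j\gamma_jb_j|\le2\cdot3^{-r}$. Summing over characters bounds the error by
$$2Q(Qm+1)^{(k+1)/2}\,3^{-k^2}\le Qe^{-2k}.\qquad\square$$

**Proof of Proposition 4.** Let $\delta=Q\sqrt{k/n}$ and $g^*=\max_a g(a)$. By Hoeffding's maximal inequality, for any $n'\ge n/2$ i.i.d. observations,
$$E\max_a\Big|\frac1{n'}\sum_{t\le n'}\pi(a,Z_t)-g(a)\Big|\le C\delta.\tag{7}$$

*Comparison with cross validation.* Let $Y_0$ be the first maximizer of $S$, and let $\hat\pi_{cv}$ be the average of $\pi(Y_0,Z_1)$ over orderings of the sample. Optimality of $Y_0$ and $Y_{saa}$ implies that $Y_0$ earns no more than $Y_{saa}$ on the pool. Hence $\hat\pi_{cv}\le\hat\pi_{naive}$. By (7), both $E(\hat\pi_{naive}-\hat\pi_{cv})$ and $E|\hat\pi_{naive}-\pi_{true}|$ are at most $C\delta$. Thus $E|\hat\pi_{cv}-\pi_{true}|\le C\delta$.

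Given the base, let $d_a(Z)=\pi(a,Z)-\pi(Y_0,Z)$, and set
$$\xi=\max_{a\in\mathcal S}|g(a)-g(Y_0)|,\qquad s^2=\max_{a\in\mathcal S}\operatorname{Var}d_a(Z)\le Q^2.$$
By (7) and the definition of $\mathcal S$, $E\xi\le C\delta$. Two independent copies of $d_a(Z)$ differ by an integer, whose absolute value is at most its square. Hence $\int|d_a|\,dP\le\xi+2s^2$. Now $\sum_j\gamma_j=1$, and $Z_1$ is independent of the base and $Y_{ij}$ jointly when $i,j\ge1$. It follows that
$$E|\hat\pi_{adjusted}-\hat\pi_{cv}|\le E|T-\pi(Y_0,Z_1)|\le4E(\xi+2s^2).\tag{8}$$

*Bounding $Es^2$.* Let $S'(a)$ be the total profit of $a$ on $t$ fresh observations, and let $Y'$ be the first maximizer of $S+S'$. The gain from reoptimizing is
$$W=S(Y')+S'(Y')-S(Y_0)-S'(Y_0),\qquad 0\le W\le S'(Y')-S'(Y_0).$$
Exchangeability and (7) give $ES'(Y')\le t(g^*+C\delta)$. Also $ES'(Y_0)\ge t(g^*-C\delta)$. Thus $EW\le Ct\delta$.

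Condition on the base, and choose $a\in\mathcal S$ attaining $s^2$. Let $X$ be the centered sum of $d_a$ over the fresh observations, and let $v=ts^2$. Then $EX^2=v$ and $EX^4\le3v^2+4Q^2v$. If $v\ge4Q^2$, Hölder's inequality gives $E|X|\ge\sqrt v/2$. In every case, therefore, $EX^+\ge\sqrt v/4-Q$. Since $W+t\xi+2QN\ge X^+$, removing the conditioning yields
$$E\big(s\sqrt t/4-3QN\big)^+\le Ct\delta.$$
For $0<x\le Q^2$, take $t=\lceil256Q^2N^2/x\rceil$ to obtain $\Pr(s^2\ge x)\le CQN\delta/x$. Integrating,
$$Es^2\le\delta+CQN\delta\ln(Q^2/\delta)\le Ck^{13.5}/\sqrt n.$$
Together with (8), this proves the proposition. □

**Proof of Corollary 1.** The $H$ prediction errors are independent. Each is bounded by $5Q$ and has mean at most $e^{-k}$ in absolute value. □

**Proof of Theorem 2.** All costs are zero in this proof. Parts (b) and (c) use the following observation. Suppose two priors on $P$ induce the same law for the sample, and their means of $\pi_{true}$ differ by $\Delta$. Then every estimate has worst-case absolute bias at least $\Delta/2$. Fix a prime $q\in(10n^2,20n^2]$.

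(a) Let $Z$ be Bernoulli with mean $x$, and let decision $a\in\{0,1\}$ earn $\mathbf 1\{Z=a\}$. Then $\pi_{true}=1-x+(2x-1)\Pr(Y_{saa}=1)$. The probability is a binomial tail $\Pr(\mathrm{Bin}(n,x)\ge h)$ with $1\le h\le n$, whose coefficient of $x^n$ is $\pm\binom{n-1}{h-1}$. The expectation of any estimate is a polynomial of degree at most $n$. So the bias has degree $n+1$, with leading coefficient at least 2 in absolute value. By Chebyshev's theorem, its supremum norm on $[0,1]$ is at least $2\cdot2^{-2n-1}$.

(b) The decisions are the polynomials $a$ over $\mathbb F_q$ of degree below $n$. On the outcome $(t,y)\in\mathbb F_q^2$, decision $a$ earns $\mathbf 1\{a(t)=y\}$. Let $Z=(t,f(t))$ with $t$ uniform. Under the first prior, $f$ is a uniform polynomial of degree below $n$. Under the second, it is a uniform function. Both give independent uniform values at any $n$ distinct points, so the sample laws agree.

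Under the first prior, SAA recovers $f$ whenever the sampled points are distinct, so $\pi_{true}\ge0.95$. Under the second, the mean of $\pi_{true}$ is at most $(n+1)/q\le0.075$.

(c) Let $h=n/2$. An observation is $(B,t,f_B(t))$. Here $B$ is Bernoulli with mean $\frac12+\xi/(2\sqrt n)$, the point $t$ is independent and uniform on $\mathbb F_q\setminus\{0\}$, and $f_0,f_1$ are polynomials of degree below $h$. Decision $a\in\{0,1\}$ earns $\mathbf 1\{B=a\}$. Under both priors, $\xi$ is a uniform sign. The polynomials are uniform subject to the secret $s=f_0(0)+f_1(0)$ being $\xi$ under the first prior and $-\xi$ under the second.

Call the sample *decodable* if each value of $B$ occurs with $h$ distinct points $t$. If it is not decodable, one polynomial is seen at fewer than $h$ nonzero points, and the conditional law of the observed values does not depend on $s$. If it is decodable, the sample determines $s$. But the $B$'s are then balanced, so $\xi$ and $s$ are uniform given the $B$'s and $t$'s. The two sample laws therefore agree.

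Break ties by choosing $a=1$ exactly when the sample is decodable and $s=1$. On other samples, the decision depends only on the $B$'s and $t$'s, and contributes equally under the two priors. The prior means of $\pi_{true}$ thus differ by
$$\frac{\Pr(\text{decodable})}{\sqrt n}\ge\frac{0.9}{\sqrt n}\binom nh2^{-n}\Big(1-\frac1n\Big)^h\ge\frac{0.9}{2\sqrt2\,n}>\frac2{7n}.$$

For the second claim, number the possible outcomes and assign the value $x(z)=(n+1)^{-i}$ to the $i$-th one. The sample mean $\bar x$ determines the sample up to order, so the rule above is a function $R(\bar x)$. Use decisions $(a,\vartheta)$, where $\vartheta$ ranges over the possible values of $\bar x$, with profits
$$\mathbf 1\{B=a\}+\varepsilon\big(2\vartheta x(z)-\vartheta^2\big)+\varepsilon^2\mathbf 1\{a=R(\vartheta)\}.$$
These functions lie in the span of $1$, $B$ and $x$. For small $\varepsilon>0$, the unique SAA solution is $(R(\bar x),\bar x)$, and $\pi_{true}$ changes by at most $2\varepsilon$. The strict inequality above is preserved.

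(d) An observation consists of a type $\tau\in\{0,\dots,L\}$ and an independent label, uniform on $n^2$ values. Type 0 has probability $1/n$, and type $j\ge1$ has probability $2^{j-1}/n$. The decisions, in order, are:

- a safe decision, which earns 1;
- for each label $x$, a decision that earns $1+\mathbf 1\{\text{label}=x\}-\mathbf 1\{\tau=0\}$;
- for each $j\ge1$, a decision that earns $1+\mathbf 1\{\tau<j\}-\mathbf 1\{\tau=j\}$.

In a reweighted sample, let $W_j$ be the weight of type $j$. The safe decision is optimal only if every label has weight at most $W_0$ and $W_j\ge W_0+\dots+W_{j-1}$ for every $j\ge1$. The total weight is then at least $nW_0$, so at least $n$ labels have positive weight. A cross-validation scheme therefore returns the same value whether or not the safe decision is available.

On the full sample, the safe decision is chosen exactly when the labels are distinct and the type counts equal their means. This has probability at least $\frac12(n+1)^{-L}$. If the safe decision is removed, SAA then selects a label decision, whose expected profit is lower by $1/n-1/n^2\ge1/(2n)$. The two values of $\pi_{true}$ differ by at least $\frac14(n+1)^{-L-1}$, so the claimed bias occurs in one of the two problems. □

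**Proof of Theorem 3.** In Step 2, give the same coefficients to decisions with the same profits on the base, and take each reference decision to be the first with its base profits.

Suppose first that $P$ has at most $8n^4$ support points. Decisions that agree on the support receive equal scores, so only the first of them can be selected. Both SAA and the estimate then coincide with their versions for a set of at most $\Pi(8n^4)$ decisions. By Theorem 1, the bias $b(P)$ satisfies $|b(P)|\le e^{-k}$.

For general $P$, note that $b(P)$ is the integral of a fixed bounded function against $P^{n+1}$. Let $P_\nu$ be the empirical distribution of $\nu$ independent draws from $P$. Grouping the $n+1$ indices by their pattern of coincidences shows that $Eb(P_\nu)=f(1/\nu)$, where $f$ is a polynomial of degree at most $n$ with $f(0)=b(P)$. By the previous paragraph, $|f(1/\nu)|\le e^{-k}$ for $2n^2\le\nu\le8n^4$.

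Every point of $[0,1/(2n^2)]$ is within $1/(8n^4)$ of one of these nodes. On that interval, Markov's inequality gives $\|f'\|_\infty\le4n^4\|f\|_\infty$. Hence $\|f\|_\infty\le e^{-k}+\frac12\|f\|_\infty$, and $|b(P)|\le2e^{-k}$.

If the VC dimension is $d$, the Sauer–Shelah lemma gives $\Pi(8n^4)\le(8n^4+1)^d$. So $k=\lfloor n^{1/126}\rfloor$ satisfies (2) for large $n$.

If the VC dimension is infinite, identify a shattered set of size $q^2$ with $\mathbb F_q^2$. Begin the enumeration with decisions that realize the profit functions in Theorem 2(b). Under both priors of that proof, one of these decisions earns the largest possible sample profit, $n$. SAA therefore always selects one of them, and the lower bound of $0.4$ applies. □
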